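\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\intnum}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Rejecting $n$ Sinusoids on a Polynomial Horizon Costs a Noise Gain of Order $\sqrt n$: Parameter Estimation with Smooth Decaying Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how robust a parameter estimator can be when it must also {\em reject $n$ unknown sinusoids}. We consider identifiable linear regression equations, in continuous and discrete time, whose regressor is smooth and decays at least like $t^{-2}$, each derivative decaying one power faster. Among all estimators that halve their initial error by time $T$, the smallest gain from bounded noise to the parameter error is {\em of order $\sqrt n$} whenever $T$ lies between a constant multiple of $n^2$ and any fixed power of $n$. On horizons $o(n^2)$ the gain is of larger order. A gain independent of $n$ is possible if and only if the horizon is at least {\em exponential} in $n$. We give a globally exponentially convergent estimator that attains the gain $O(\sqrt n)$ after a time $O(n^2)$. It stores finitely many samples, uses convex programming in place of frequency estimation, and needs no bound on the amplitudes or the frequencies and no frequency separation. The constants depend on the regressor and, in the lower bound, on the power of $n$.
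\end{abstract}

\section{Introduction}
\label{sec1}

Many problems of identification and adaptive control reduce to recovering a constant vector $\theta\in\rea^q$ from a linear regression equation (LRE) $y=\phi^\top\theta$, where $y$ and the regressor $\phi$ are measured. Often $\phi$ is informative only during a transient. It is then interval exciting (IE), but not persistently exciting (PE).

Wang, Ortega, Bobtsov, Romero and Yi \cite{WANetal} showed that identifiability of the LRE, which they prove equivalent to IE, is enough for exponentially convergent on-line estimation. They also treat two kinds of perturbation. With an integrable adaptation gain, bounded noise produces a bounded parameter error \cite[Proposition 4]{WANetal}. One sinusoid of unknown frequency, added to a scalar LRE, can be removed exactly by a dynamic extension \cite[Proposition 5]{WANetal}. They illustrate the second result with three decaying regressors, announce a solution for two frequencies, and leave the general case open \cite[Section IX]{WANetal}.

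Later designs admit richer disturbances. In \cite{PYRetal} the disturbance comes from an uncertain exosystem, and excitation is assumed for a derived regressor. In \cite{GLULAS} the perturbation is averaged out, which requires a stationary PE regressor with enough entries independent of the perturbation. These works give sufficient conditions for convergence. To our knowledge, it has not been determined how much robustness to noise {\em must} be given up to reject $n$ sinusoids, or how long an estimator must wait.

The closest quantitative results concern the extrapolation of exponential sums. A lemma of Hal\'asz \cite{HAL}, see also \cite[Chapter 5]{MONbook}, yields a polynomial of degree $O(n^2)$ with constant term one, $n$ prescribed zeros on the unit circle, and bounded modulus there. Used as a filter, it cancels known frequencies and amplifies bounded noise by $O(n)$. Inequalities that bound an exponential sum by its mean square on a window, such as those of Erd\'elyi \cite{ERD} and Zhang \cite{ZHA}, cannot improve on the order $n$ at the edge of the window, since algebraic polynomials attain it. For unknown frequencies and Gaussian noise, Juditsky, Nemirovski, Harchaoui and Ostrovskii \cite{JUDNEM,HARetal,OST} fit a filter to the data by convex programming. We borrow their idea of searching a convex set that contains an ideal filter and commuting the ideal filter with the fitted one.

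The order $\sqrt n$ also has a precedent. Sch\"affer's bound on inverses of operators \cite{SCH} gives a power series with constant term one, $n$ prescribed zeros on the circle, and absolute coefficient sum $O(\sqrt n)$. Lower bounds for Sch\"affer's problem come from small power sums \cite{GLUMEYPAJ,QUE}, and we use the same tool. That bound does not provide a modulus bounded independently of $n$, which we need in order to multiply two filters at no extra cost.

This paper addresses two key problems (KP).

\medskip
\noindent{\bf KP1} Find the smallest noise gain compatible with the rejection of $n$ sinusoids, as a function of $n$ and of the observation time $T$.

\medskip
\noindent{\bf KP2} Attain that gain, after the shortest possible time, with an exponentially convergent estimator that does not search for the frequencies.

\medskip
We consider identifiable LREs with smooth decaying regressors, in the sense of Assumptions {\bf A.1} and {\bf A.2} below, and estimators that halve their initial error by time $T$. Our contributions are the following.

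\medskip
\noindent{\bf C1} For {\em every} such regressor and {\em every} such estimator, the noise gain on a horizon $T\le n^\alpha$, with $\alpha\ge2$, is at least $c\sqrt n/\alpha$. For $T\le n^2$ it is at least $c_s\sqrt n\,(n^2/T)^s$, for every $s>0$. These bounds limit any multi-frequency extension of \cite[Proposition 5]{WANetal}.

\medskip
\noindent{\bf C2} We construct an exponentially convergent estimator with noise gain $O(\sqrt n)$ and waiting time $O(n^2)$. By {\bf C1}, no polynomial horizon gives a gain of smaller order, and no horizon of smaller order gives this gain. The sinusoids are removed by computing the value of a bilinear game between two filters.

\medskip
\noindent{\bf C3} The construction rests on a strengthening of Hal\'asz's lemma. It implies that every sequence $g(k)=\sum_{j=1}^Nc_jz_j^k$, with $|z_j|=1$ and arbitrary complex $c_j$, satisfies
\begin{equation}
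\label{weiine}
|g(0)|^2\le\kappa^2\sum_{k=1}^{\kappa N^2}\frac{|g(k)|^2}{\sqrt k},
\end{equation}
where $\kappa$ is an absolute constant. Hal\'asz's lemma gives this inequality without the factor $1/\sqrt k$. The exponent $1/2$ cannot be increased.

\medskip
\noindent{\bf C4} The gain can be kept bounded as $n$ grows if and only if $\ln T$ grows at least linearly in $n$. Between polynomial and exponential horizons, our upper and lower bounds differ by at most the square root of a logarithm.

\medskip
Section \ref{sec2} defines the noise gain and relates it to an approximation problem. Section \ref{sec3} states the main result. The upper bounds are proved in Section \ref{sec4} and the lower bounds in Section \ref{sec5}. Section \ref{sec6} gives examples and Section \ref{sec7} concludes. The lemmata behind {\bf C3} are proved in Appendix \ref{appa}, and the acronyms are listed in Appendix \ref{appb}.

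\medskip
\noindent{\bf Notation.} Time $t$ ranges over $\rea_{\ge0}$ in continuous time (CT) and over $\intnum_{\ge0}$ in discrete time (DT). The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, $\ii$ is the imaginary unit, and $\bar q:=\{1,\dots,q\}$. For a signal $f$, $\|f\|_\infty$ and $\|f\|_T$ are the suprema of $|f(t)|$ over all $t$ and over $t\le T$. For $F(z)=\sum_{k\ge0}F_kz^k$ analytic on the closed unit disc, we write
$$
\|F\|_\infty:=\max_{|z|=1}|F(z)|,\qquad \|F\|_2^2:=\sum_{k\ge0}|F_k|^2,\qquad [F]^2:=\sum_{k\ge1}\sqrt k\,|F_k|^2 .
$$
The positive constants $c$ and $C$ may change from line to line. They never depend on $n$ or $T$.

\section{The Noise Gain is Governed by a Distance}
\label{sec2}

Let $\Xi_n$ be the set of signals
$$
\xi(t)=\sum_{j=1}^na_j\sin(\omega_jt+\psi_j),\qquad a_j,\omega_j\in\rea_{\ge0},\quad\psi_j\in\rea .
$$
We study the perturbed LRE
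\begin{equation}
\label{lre}
y(t)=\phi^\top(t)\theta+\xi(t)+d(t),
\end{equation}
where $\phi$ is bounded, $\xi\in\Xi_n$ is unknown, and $d$ is an unknown bounded noise. We fix an initial estimate $\theta_0\in\rea^q$.

\begin{definition}
\label{def1}
The {\em optimal noise gain} $\Gamma_n(T)\in[0,\infty]$ is the infimum of the numbers $G\ge0$ for which some map $\mathcal E$, from the record of $y$ up to time $T$ into $\rea^q$, satisfies
\begin{equation}
\label{gain}
|\mathcal E(y)-\theta|\le\tfrac12|\theta_0-\theta|+G\|d\|_\infty
\end{equation}
for all $\theta\in\rea^q$, all $\xi\in\Xi_n$ and all bounded $d$.
\end{definition}

The map $\mathcal E$ may depend on $\phi$, $n$, $T$ and $\theta_0$. No continuity or memory limit is imposed on it. The first term in \eqref{gain} makes room for estimators that converge only asymptotically. The gain is controlled by the distance
$$
\delta_n(T):=\inf\big\{\|\phi^\top h-\xi\|_T:\ h\in\rea^q,\ |h|=1,\ \xi\in\Xi_n\big\},
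$$
as the usual two-point argument of worst-case estimation \cite{MILVIC} shows.

\begin{proposition}
\label{pro1}
With the convention $1/0=\infty$,
$$
\frac1{2\delta_n(T)}\le\Gamma_n(T)\le\frac2{\delta_{2n}(T)} .
$$
\end{proposition}

\begin{IEEEproof}
Take $|h|=1$ and $\xi\in\Xi_n$. Let $d=\phi^\top h-\xi$ up to time $T$, and $d=0$ afterwards. The triples $(\theta_0+h,-\xi,0)$ and $(\theta_0,0,d)$ of parameter, sinusoids and noise produce the same record. Adding the two instances of \eqref{gain} gives $1\le\frac12+G\|\phi^\top h-\xi\|_T$, which proves the left inequality.

For the right one, suppose $\delta_{2n}(T)>0$ and put $J(\vartheta):=\inf_{\xi\in\Xi_n}\|y-\phi^\top\vartheta-\xi\|_T$. This function is Lipschitz. A difference of two elements of $\Xi_n$ lies in the cone $\Xi_{2n}$, so
$$
J(\vartheta)+J(\vartheta')\ge\delta_{2n}(T)|\vartheta-\vartheta'| .
$$
Hence $J$ is coercive and has a minimizer, which we take as $\mathcal E(y)$. Then $\delta_{2n}(T)|\mathcal E(y)-\theta|\le2J(\theta)\le2\|d\|_\infty$.
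\end{IEEEproof}

\section{Main Result}
\label{sec3}

We make two assumptions on the regressor. The first is the identifiability condition of \cite{WANetal}, without which $\theta$ cannot be recovered even from unperturbed data.

\begin{enumerate}
\item[{\bf A.1}] There are instants $t_1,\dots,t_q$ such that $\Psi:=[\phi(t_1)|\cdots|\phi(t_q)]^\top$ is nonsingular.
\item[{\bf A.2}] The regressor is a $C^\infty$ function on $\rea_{\ge0}$ with
$$
\sup_{t\ge0}\,(1+t)^{2+j}|\phi^{(j)}(t)|<\infty\quad\mbox{for every }j\in\intnum_{\ge0}.
$$
In DT, it is the sequence of integer samples of such a function.
\end{enumerate}

\begin{proposition}
\label{pro2}
Consider the LRE \eqref{lre}, in CT or DT, under {\bf A.1} and {\bf A.2}. There are constants $c,C$ depending only on $\phi$, and $c_s>0$ depending only on $\phi$ and $s$, such that the following hold for all $n\ge2$.
\begin{enumerate}
\item[(i)] If $1\le T\le n^2$ and $s>0$, then
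$$
\Gamma_n(T)\ge c_s\sqrt n\,\Big(\frac{n^2}T\Big)^s .
$$
\item[(ii)] If $T\ge n^2$, then
$$
\Gamma_n(T)\ge c\sqrt n\,\max\Big\{\frac{\ln n}{\ln T},\frac1{\sqrt{\ln T}}\Big\}.
$$
\item[(iii)] If $T\ge Cn^2$, then $\Gamma_n(T)\le C\sqrt n$.
\item[(iv)] If $m\in\{1,\dots,n\}$ and $T\ge C(14n/m)^{2m}$, then $\Gamma_n(T)\le C\sqrt{n/m}$.
\end{enumerate}
In particular,
\begin{equation}
\label{law}
\frac c\alpha\sqrt n\le\Gamma_n(T)\le C\sqrt n\qquad\mbox{whenever}\quad Cn^2\le T\le n^\alpha .
\end{equation}
\end{proposition}

Claims (iii) and (iv) are proved in Section \ref{sec4}, and claims (i) and (ii) in Section \ref{sec5}.

\begin{remark}
\label{rem1}
Without sinusoids, solving the $q$ equations at the instants $t_i$ gives the gain $\sqrt q\,\|\Psi^{-1}\|$. The growth in \eqref{law} is therefore the price of rejection. Waiting for a time $n^{100}$ in place of $Cn^2$ reduces this price by a constant factor at most.
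\end{remark}

\begin{remark}
\label{rem2}
By (i) and (ii), a gain that stays bounded as $n\to\infty$ requires $\ln T\ge\epsilon n$ for some $\epsilon>0$ and all large $n$. Conversely, on such horizons (iv) applies with $m$ a fixed fraction of $n$, and the gain is bounded. At the horizon $T=C(14n/m)^{2m}$, the bounds (ii) and (iv) differ by a factor $O(\sqrt{\ln(14n/m)})$.
\end{remark}

\section{An Estimator with a Noise Gain of Optimal Order}
\label{sec4}

This section uses {\bf A.1} and only the case $j=0$ of {\bf A.2}. Smoothness of $\phi$ plays no role here.

\subsection{A notch filter that does not need the frequencies}
\label{subsec41}

The following lemma is the main technical result of the paper. It is proved in Appendix \ref{appa}.

\begin{lemma}
\label{lem1}
There is an absolute integer constant $\kappa\ge2$ with the following property. For every set $\Lambda$ of at most $N$ points of the unit circle, there is a polynomial $A$ that vanishes on $\Lambda$ and satisfies
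$$
A(0)=1,\qquad\deg A\le\kappa N^2,\qquad\|A\|_\infty\le\kappa,\qquad[A]\le\kappa .
$$
If $\Lambda$ is closed under conjugation, $A$ can be taken with real coefficients.
\end{lemma}

For $g(k)=\sum_jc_jz_j^k$ and any polynomial $P$, we have
\begin{equation}
\label{ann}
\sum_kP_kg(k)=\sum_jc_jP(z_j).
\end{equation}
Taking $P=A$ gives $g(0)=-\sum_{k\ge1}A_kg(k)$, and \eqref{weiine} follows from the Cauchy--Schwarz inequality.

The two norm bounds of Lemma \ref{lem1} together survive multiplication. To see this, put $\partial_wF(z):=F(e^{2\pi\ii w}z)-F(z)$. Parseval's identity and $\int_0^\infty4\sin^2(\pi kw)w^{-3/2}dw=4\pi\sqrt k$ give
\begin{equation}
\label{sob}
[F]^2=\frac1{4\pi}\int_0^\infty\|\partial_wF\|_2^2\,\frac{dw}{w^{3/2}} .
\end{equation}
On the circle, $|\partial_w(FH)|\le\|F\|_\infty|\partial_wH|+\|H\|_\infty|\partial_wF|$. Therefore
\begin{equation}
\label{lei}
[FH]\le\|F\|_\infty[H]+\|H\|_\infty[F].
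\end{equation}

Set $M:=4\kappa n^2$, and let $\mathcal A$ be the compact convex set of real polynomials $A$ with
$$
A(0)=1,\qquad\deg A\le M,\qquad\|A\|_\infty\le\kappa,\qquad[A]\le\kappa .
$$
For $v=(v_0,\dots,v_{2M})\in\rea^{2M+1}$ define
\begin{equation}
\label{game}
\mathcal N(v):=\min_{A\in\mathcal A}\ \max_{B\in\mathcal A}\ \sum_{k=0}^{2M}(AB)_k\,v_k .
\end{equation}

\begin{proposition}
\label{pro3}
The function $\mathcal N$ is globally Lipschitz. If $v_k=\xi(t+k\tau)+u_k$ for some $\xi\in\Xi_n$, $t\ge0$ and $\tau>0$, then
\begin{equation}
\label{notch}
|\mathcal N(v)-u_0|\le2\kappa^2\Big(\sum_{k=1}^{2M}\frac{u_k^2}{\sqrt k}\Big)^{1/2}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
The function is a min-max of linear functions with uniformly bounded coefficients, so it is Lipschitz.

The sequence $\xi(t+k\tau)$ is a linear combination of the $k$-th powers of the points $e^{\pm\ii\omega_j\tau}$. By Lemma \ref{lem1} with $N=2n$, some $A^\star\in\mathcal A$ vanishes at all these points. For every $B\in\mathcal A$, identity \eqref{ann} gives
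$$
\sum_{k\ge0}(A^\star B)_kv_k=u_0+\sum_{k\ge1}(A^\star B)_ku_k .
$$
By \eqref{lei}, $[A^\star B]\le2\kappa^2$. The last sum is thus bounded in modulus by the right-hand side of \eqref{notch}, which we call $\epsilon$. Choosing $A=A^\star$ in \eqref{game} gives $\mathcal N(v)\le u_0+\epsilon$. Choosing $B=A^\star$, whatever $A$ is, gives $\mathcal N(v)\ge u_0-\epsilon$.
\end{IEEEproof}

\begin{remark}
\label{rem3}
The payoff in \eqref{game} is bilinear in $(A,B)$. The constraint $[A]\le\kappa$ is convex quadratic, and $\|A\|_\infty\le\kappa$ is a linear matrix inequality by the bounded real lemma. Evaluating $\mathcal N$ is therefore a convex program of size polynomial in $n$. The filter $A^\star$ appears only in the proof.
\end{remark}

\subsection{The estimator}
\label{subsec42}

Put $\mu:=1/(\sqrt q\,\|\Psi^{-1}\|)$ and choose an integer $\tau\ge1$ such that
\begin{equation}
\label{tau}
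\Big(\sum_{k\ge1}|\phi(t_i+k\tau)|^2\Big)^{1/2}\le\frac\mu{4\kappa^2},\qquad i\in\bar q .
\end{equation}
The left-hand side is $O(\tau^{-2})$, so such a $\tau$ exists, and it does not depend on $n$. For $\vartheta\in\rea^q$ define
\begin{align*}
v^i_k(\vartheta)&:=y(t_i+k\tau)-\phi^\top(t_i+k\tau)\vartheta,\qquad i\in\bar q,\quad0\le k\le2M,\\
\mathcal F(\vartheta)&:=\Psi^{-1}\col\big(\mathcal N(v^1(\vartheta)),\dots,\mathcal N(v^q(\vartheta))\big).
\end{align*}
All these samples are available at time $T_0:=\max_it_i+8\kappa\tau n^2$.

\begin{proposition}
\label{pro4}
Consider the LRE \eqref{lre} under {\bf A.1} and \eqref{tau}. Let $\hat\theta(t)=\theta_0$ for $t\le T_0$ and, for $t\ge T_0$,
\begin{align*}
\dot{\hat\theta}(t)&=\gamma\mathcal F(\hat\theta(t)),&&\gamma>0,&&\mbox{in CT},\\
\hat\theta(t+1)&=\hat\theta(t)+\gamma\mathcal F(\hat\theta(t)),&&0<\gamma\le1,&&\mbox{in DT}.
\end{align*}
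For all $\theta$, all $\xi\in\Xi_n$ and all bounded $d$, the error $\tilde\theta:=\hat\theta-\theta$ satisfies
\begin{equation}
\label{iss}
|\tilde\theta(t)|\le e^{-\gamma(t-T_0)/2}|\tilde\theta(0)|+G_n\|d\|_\infty,\qquad t\ge T_0,
\end{equation}
where $G_n:=\frac2\mu\big(1+2\kappa^2(32\kappa)^{1/4}\sqrt n\big)$.
\end{proposition}

\begin{IEEEproof}
The map $\mathcal F$ is globally Lipschitz, so the CT solution exists and is unique. Apply Proposition \ref{pro3} to $v^i(\hat\theta)$, with
$$
u_k=-\phi^\top(t_i+k\tau)\tilde\theta+d(t_i+k\tau).
$$
From \eqref{tau} and $\sum_{k=1}^{2M}k^{-1/2}\le2\sqrt{2M}=\sqrt{32\kappa}\,n$ we get
$$
\big|\mathcal N(v^i(\hat\theta))+\phi^\top(t_i)\tilde\theta\big|\le\frac\mu2|\tilde\theta|+\frac\mu2G_n\|d\|_\infty .
$$
Stacking these $q$ errors and multiplying by $\Psi^{-1}$ yields
$$
|\mathcal F(\hat\theta)+\tilde\theta|\le\tfrac12|\tilde\theta|+\tfrac12G_n\|d\|_\infty .
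$$
In CT, the upper right derivative of $|\tilde\theta|$ is thus at most $-\frac\gamma2|\tilde\theta|+\frac\gamma2G_n\|d\|_\infty$. In DT,
$$
|\tilde\theta(t+1)|\le\Big(1-\frac\gamma2\Big)|\tilde\theta(t)|+\frac\gamma2G_n\|d\|_\infty .
$$
Both inequalities imply \eqref{iss}.
\end{IEEEproof}

With $\gamma=1$, the estimate $\hat\theta(T_0+2)$ satisfies \eqref{gain} with $G=G_n$. This proves claim (iii) of Proposition \ref{pro2}.

\begin{remark}
\label{rem4}
Here the sinusoids enter the original vector LRE, whereas in \cite[Proposition 5]{WANetal} one sinusoid enters each derived scalar LRE. No excitation is assumed for an auxiliary regressor. On the other hand, the design needs the instants $t_i$ and a step $\tau$ satisfying \eqref{tau}, and it stores $q(2M+1)$ samples. Like other schemes built on a fixed data stack, it does not track later changes of $\theta$.
\end{remark}

\subsection{Longer horizons}
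\label{subsec43}

To prove claim (iv), we apply \eqref{weiine} to a power of the disturbance. This amplification device is familiar from power sums \cite{MONbook} and from rank bounds \cite{ALO}.

Let $|h|=1$, $\xi\in\Xi_{2n}$ and $\epsilon:=\|\phi^\top h-\xi\|_T$. Since $|\Psi h|\ge1/\|\Psi^{-1}\|$, there is an $i\in\bar q$ with $|\phi^\top(t_i)h|\ge\mu$. The sequence $g(k):=\xi(t_i+k\tau)^m$ is a linear combination of at most
$$
N:=\binom{4n+m-1}m\le\Big(\frac{5en}m\Big)^m\le\Big(\frac{14n}m\Big)^m
$$
sequences $z^k$ with $|z|=1$. If the constant in (iv) is large enough, then $T\ge t_i+\kappa N^2\tau$. By \eqref{weiine}, Minkowski's inequality and \eqref{tau},
\begin{align*}
|\xi(t_i)|&\le\kappa^{1/m}\Big(\sum_{k=1}^{\kappa N^2}\frac{(|\phi(t_i+k\tau)|+\epsilon)^{2m}}{\sqrt k}\Big)^{1/(2m)}\\
&\le\kappa\Big(\frac\mu{4\kappa^2}+\epsilon\,(2\sqrt\kappa\,N)^{1/(2m)}\Big)\le\frac\mu4+C\epsilon\sqrt{\frac nm}.
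\end{align*}
In the second line we bounded the $\ell_{2m}$ norm of the samples of $\phi$ by their $\ell_2$ norm. Since $|\xi(t_i)|\ge\mu-\epsilon$, we obtain $\delta_{2n}(T)\ge c\sqrt{m/n}$. Claim (iv) now follows from Proposition \ref{pro1}. The estimator used for this claim is the non-convex fit of that proposition.

\section{Lower Bounds for Arbitrary Estimators}
\label{sec5}

By Proposition \ref{pro1}, it suffices to approximate one entry of $\phi$ by $n$ sinusoids. We do this in CT. The DT case follows by restriction to the integers.

\subsection{Horizons longer than $n^2$}
\label{subsec51}

We use two known facts about points $z_1,\dots,z_N$ of the unit circle.

\begin{enumerate}
\item[{\bf F1}] For every prime power $N$ and every integer $r\ge2$, the points can be chosen so that $|\sum_jz_j^k|\le(r-1)\sqrt N$ for $1\le k\le N^r-2$. This is \cite[Lemma 1]{AND}, which rests on a character sum estimate of Katz \cite{KAT}.
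\item[{\bf F2}] For all positive integers $N$ and $K$, the points can be chosen so that $|\sum_jz_j^k|\le\sqrt{6N\ln(K+1)}$ for $1\le k\le K$. This is due to Erd\H{o}s and R\'enyi \cite{ERDREN}.
\end{enumerate}

\begin{proposition}
\label{pro5}
Let $n\ge2$ and $T\ge1$. Let $f\in C^3[0,T]$ be real, with $|f^{(j)}(t)|\le(1+t)^{-2}$ for $0\le j\le3$. Put
$$
L:=\max\{T,n^2\},\qquad\eta:=\min\Big\{\frac{\ln L}{\ln n},\sqrt{\ln L}\Big\}.
$$
Then some $\xi\in\Xi_n$ satisfies $\|f-\xi\|_T\le C\eta/\sqrt n$, where $C$ is absolute.
\end{proposition}

\begin{IEEEproof}
Since $\eta\ge1$, the choice $\xi=0$ handles $n<2^{24}$. Assume $n\ge2^{24}$. Extend $f$ beyond each endpoint by its cubic Taylor polynomial times a fixed smooth cutoff of unit width. The extension is in $C^3(\rea)$, has compact support, and satisfies $|f^{(j)}(t)|\le C(1+|t|)^{-2}$ for $j\le3$.

We first split $f$ into frequency bands. Write $\hat f(\nu)=\int f(t)e^{-2\pi\ii\nu t}dt$. Fix a smooth $\chi$ supported in $(-1,1)$ with $\sum_{m\in\intnum}\chi(\nu-m)=1$, and define $f_m$ by $\hat f_m(\nu)=\chi(\nu-m)\hat f(\nu)$. Then $f=\sum_mf_m$ and
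\begin{equation}
\label{band}
|f_m(t)|\le C(1+|m|)^{-3}(1+|t|)^{-2}.
\end{equation}
Indeed, for $|m|\ge2$, $f_m$ is the convolution of $f'''$ with the kernel whose transform is $\chi(\nu-m)/(2\pi\ii\nu)^3$. This transform and its first two derivatives are $O(|m|^{-3})$, so the kernel is $O(|m|^{-3}(1+|t|)^{-2})$. The convolution of $(1+|t|)^{-2}$ with itself is $O((1+|t|)^{-2})$, which gives \eqref{band}. For $|m|\le1$, the same argument applies to $f$ and $\chi(\nu-m)$.

For $|m|\le n^{1/4}$, let $N_m$ be the largest power of two not exceeding $n/(8(1+|m|)^2)$. Then
$$
\sum_m2N_m\le n,\qquad N_m\ge\frac n{16(1+|m|)^2}\ge\frac{\sqrt n}{64}\ge n^{1/4}.
$$
Apply {\bf F1} with $r=\lceil\ln(2L+2)/\ln N_m\rceil$, or {\bf F2} with $K=\lceil2L\rceil$, whichever gives the smaller bound. We obtain real numbers $x_{m,j}$ such that $g_m(k):=N_m^{-1}\sum_{j=1}^{N_m}e^{2\pi\ii x_{m,j}k}$ satisfies $g_m(0)=1$, $|g_m|\le1$ and
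$$
|g_m(k)|\le C(1+|m|)\frac\eta{\sqrt n},\qquad1\le|k|\le2L .
$$
By the Poisson summation formula,
\begin{equation}
\label{poi}
\xi_m(t):=\sum_{k\in\intnum}g_m(k)f_m(t-k)=\frac1{N_m}\sum_{j=1}^{N_m}\sum_{l\in\intnum}\hat f_m(x_{m,j}+l)\,e^{2\pi\ii(x_{m,j}+l)t}.
\end{equation}
For each $j$ at most two values of $l$ contribute, so $\xi_m$ contains at most $2N_m$ exponentials.

The term $k=0$ in \eqref{poi} is $f_m(t)$. For $t\in[0,T]$ and $|k|>2L$ we have $|t-k|\ge|k|/2$. Hence \eqref{band} gives
$$
\|\xi_m-f_m\|_T\le C(1+|m|)^{-3}\Big((1+|m|)\frac\eta{\sqrt n}+\frac1L\Big).
$$
These errors add up to at most $C\eta/\sqrt n$. By \eqref{band}, the omitted bands $|m|>n^{1/4}$ add up to at most $C/\sqrt n$. The real part of $\sum_{|m|\le n^{1/4}}\xi_m$ is the required element of $\Xi_n$.
\end{IEEEproof}

Claim (ii) of Proposition \ref{pro2} follows by applying Proposition \ref{pro5} to a fixed positive multiple of the first entry of $\phi$, and then using Proposition \ref{pro1}.

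\begin{remark}
\label{rem5}
By \eqref{band} and \eqref{poi}, the amplitudes of this $\xi$ have a sum bounded independently of $n$ and $T$. Also, the proof of Proposition \ref{pro1} involves only two scenarios. Claim (ii) therefore remains true for estimators that are told the frequencies of $\xi$ and this bound on its amplitudes.
\end{remark}

\begin{remark}
\label{rem6}
Fact {\bf F1} with $r=3$ gives sequences with $g(0)=1$ and $|g(k)|^2\le4/N$ for $1\le k\le\kappa N^2$, for all large prime powers $N$. If $\sqrt k$ in \eqref{weiine} were replaced by $k^a$ with $a>1/2$, the right-hand side would tend to zero along these sequences. The exponent $1/2$ is thus the largest possible.
\end{remark}

\subsection{Horizons shorter than $n^2$}
\label{subsec52}

On short horizons we spend half of the sinusoids on imitating a polynomial, and the other half on the remainder. For this, the remainder must still decay.

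\begin{proposition}
\label{pro6}
Let $f$ be a real function satisfying the bounds in {\bf A.2}, and let $s>0$. For every integer $k\ge2$ and every $T\in[1,k^2-1]$, there is a real polynomial $p$ of degree at most $2k-2$ with
$$
|(f-p)^{(j)}(t)|\le C_s\Big(\frac T{k^2}\Big)^s(1+t)^{-2},\qquad t\in[0,T],\quad0\le j\le3 .
$$
The constant $C_s$ depends only on $f$ and $s$.
\end{proposition}

\begin{IEEEproof}
Extend $f$ smoothly to $[-1,\infty)$. Let $u_1:=(1+t)^2f$, and fix a smooth $u_2$ with $u_2(-1)=0$ and $u_2=1$ on $\rea_{\ge0}$. Each $u\in\{u_1,u_2\}$ vanishes at $-1$ and satisfies $|u^{(l)}(t)|\le C_l(2+t)^{-l}$ for all $l\ge0$.

The $r$-th derivative of $V(w):=u(w^2-1)$ is a linear combination of the terms $w^{2l-r}u^{(l)}(w^2-1)$ with $r/2\le l\le r$, so it is bounded on $\rea$. Put $L:=T+1\le k^2$. The even, $2\pi$-periodic function
$$
x\mapsto V\big(\sqrt L\sin(x/2)\big)=u\big(L(1-\cos x)/2-1\big)
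$$
then has its $r$-th derivative bounded by $C_rL^{r/2}$. By Jackson's theorem \cite{DEVLORbook}, for every $K\ge1$ it is within $C_r(L/K^2)^{r/2}$ of a cosine polynomial of degree at most $K$. Equivalently, on $[-1,T]$, $u$ is within this distance of an algebraic polynomial $P^{[K]}$ of degree at most $K$.

By Markov's inequality \cite{DEVLORbook}, differentiation multiplies the maximum on $[-1,T]$ of a polynomial of degree $K$ by at most $2K^2/L$. Apply this to the terms of
$$
u-P^{[k]}=\sum_{l\ge0}\big(P^{[2^{l+1}k]}-P^{[2^lk]}\big),
$$
with $r\ge2s+6$. The result is that the norm of $u-P^{[k]}$ in $C^3[-1,T]$ is at most $C_s(L/k^2)^s$. Since $u(-1)=0$, the same bound, with a larger constant, holds for $P^{[k]}-P^{[k]}(-1)$.

Let $P_1$ and $P_2$ be the polynomials obtained in this way from $u_1$ and $u_2$. Both vanish at $-1$, so $p:=P_1P_2/(1+t)^2$ is a polynomial of degree at most $2k-2$. On $[0,T]$,
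$$
f-p=\frac{u_1u_2-P_1P_2}{(1+t)^2},
$$
and the numerator has $C^3$ norm at most $C_s(L/k^2)^s$. The claim follows because $L\le2T$.
\end{IEEEproof}

We can now prove claim (i) of Proposition \ref{pro2}. Let $f$ be the first entry of $\phi$ and let $k:=\lfloor n/2\rfloor$. If $k<2$ or $T>k^2-1$, then $n^2/T$ is bounded by an absolute constant, and Proposition \ref{pro5}, with $\eta\le2$, already gives the claim.

Otherwise, take $p$ from Proposition \ref{pro6}. Consider the solution of
$$
\prod_{j=1}^k\Big(\frac{d^2}{dt^2}+j^2\epsilon^2\Big)\xi=0
$$
whose derivatives of orders $0,\dots,2k-1$ at $t=0$ are those of $p$. It belongs to $\Xi_k$ for $\epsilon>0$. By continuous dependence on parameters, it converges to $p$ uniformly on $[0,T]$ as $\epsilon\to0$. Proposition \ref{pro5}, with $k$ in place of $n$ and $\eta\le2$, approximates $f-p$ by another element of $\Xi_k$ within $C_s(T/k^2)^s/\sqrt k$. Consequently
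$$
\delta_n(T)\le\frac{C_s}{\sqrt n}\Big(\frac T{n^2}\Big)^s,
$$
and Proposition \ref{pro1} gives (i). This completes the proof of Proposition \ref{pro2}.

\begin{remark}
\label{rem7}
In contrast with claim (ii), the proof of claim (i) uses closely spaced frequencies and amplitudes that may be very large.
\end{remark}

\section{Examples}
\label{sec6}

\subsection{Decaying regressors}

Assumption {\bf A.2} holds for free responses of exponentially stable linear time-invariant CT systems, for smooth signals of compact support and, in DT, for all finitely supported sequences. It also holds for
$$
\Delta_b(t)=\frac1{0.2+t^2},\qquad\Delta_c(t)=5e^{-0.2t}\cos\Big(\frac\pi4t\Big),
$$
two of the three scalar regressors used to illustrate disturbance rejection in \cite[Section VIII-C]{WANetal}. All of Proposition \ref{pro2} therefore applies to them. The third regressor there is a rectangular pulse. In DT it satisfies {\bf A.2}. In CT it is discontinuous, and we claim only the upper bounds for it.

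\subsection{Regressors with a sinusoidal steady state}

Let $\phi=\phi_a+\phi_b$, where $\phi_a$ satisfies {\bf A.1} and {\bf A.2}, and the entries of $\phi_b$ are sums of sinusoids at $n_0$ fixed frequencies, possibly including zero. Denote by $\Gamma^a_n$ the optimal gain for $\phi_a$. Since $\phi_b^\top\theta\in\Xi_{n_0}$, this term can be moved into or out of the disturbance. For $n\ge n_0$ this gives
$$
\Gamma^a_{n-n_0}(T)\le\Gamma_n(T)\le\Gamma^a_{n+n_0}(T).
$$
Hence \eqref{law} holds for $\phi$ when $n$ is large. An example is $\phi(t)=1-e^{-t}$, which shows that PE by itself does not remove the factor $\sqrt n$.

\section{Conclusions and Future Research}
\label{sec7}

For identifiable LREs with smooth decaying regressors, rejection of one unknown sinusoid extends to any given number $n$, together with exponential convergence and robustness to bounded noise. On every polynomial horizon the noise gain is at least of order $\sqrt n$. An observation time of order $n^2$ is necessary and sufficient to reach that order. The following questions remain open.

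\begin{itemize}
\item Close the logarithmic gap of Remark \ref{rem2} for horizons between polynomial and exponential.
\item Find a small admissible value of $\kappa$. The one produced by our proof is large, so Proposition \ref{pro4} settles orders of magnitude and does not provide a practical tuning.
\item Decide whether the gain $O(\sqrt n)$ can be reached in time $O(n^2)$ by a smooth recursive scheme without a data stack, such as those of \cite{WANetal}.
\item Determine the optimal gain for regressors that decay more slowly, or are less smooth, than {\bf A.2} allows.
\end{itemize}

\appendices

\section{Lemmata on Annihilating Polynomials}
\label{appa}

We first annihilate half of the points, with norms that allow the construction to be repeated. All constants in this appendix are absolute. We parameterize the circle by $z=e^{2\pi\ii x}$ with $x\in\rea/\intnum$. We write $\dist$ for the distance on $\rea/\intnum$, $|I|$ for the length of an arc $I$, and a prime for $d/dx$.

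\begin{lemma}
\label{lem2}
Let $z_j=e^{2\pi\ii x_j}$, $1\le j\le N$, be distinct, and let $\lambda\ge2$ be an integer. There is a polynomial $A$ that vanishes at no fewer than $N/2$ of these points and satisfies
$$
A(0)=1,\qquad\deg A\le C\lambda^2N^2,\qquad\|A\|_\infty\le e^{4/\lambda},\qquad[A]\le C\lambda^{-1/4}.
$$
\end{lemma}

\begin{IEEEproof}
Put $L:=\lambda N^2$. We group the points into clusters, build a rational notch filter adapted to the cluster sizes, and cancel its poles with a polynomial.

\medskip
\noindent{\em Step 1: Selection of clusters.} This step uses a Calder\'on--Zygmund stopping rule and a Marcinkiewicz-type sum, see \cite{STEbook}. For a half-open dyadic arc $I$, let $m_I$ be the number of points $x_j$ in $I$, and call $I$ crowded if $m_I\ge L|I|$. Every $x_j$ lies in a crowded arc, and the whole circle is not crowded. The maximal crowded arcs are disjoint and cover the points. Their parents are not crowded, so
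$$
L|I|\le m_I<2L|I| .
$$
From now on $I$ ranges over these arcs. With $x_I$ the center of $I$, define
$$
\sigma_I:=\frac{m_I}L,\qquad\beta_I:=\frac{m_I^2}L,\qquad\rho_I(x):=\sigma_I+\dist(x,x_I),\qquad\mathcal M(x):=\sum_I\frac{\sigma_I^2}{\rho_I^2(x)} .
$$
Note that $|I|\le\sigma_I\le\beta_I$ and $\sum_I\beta_I\le1/\lambda\le1/2$.

Retain the arcs $I$ that contain a point $u_I$ with $\mathcal M(u_I)\le8$. Since $\int_0^1\mathcal M\,dx\le2\sum_I\sigma_I=2N/L$, the other arcs have total length at most $N/(4L)$. They therefore contain at most $N/2$ points.

Given $x$, let $J$ be a retained arc that minimizes $\rho_J(x)$. For every retained $I$ we have $\dist(x,u_J)\le\rho_J(x)\le\rho_I(x)$, and so $\rho_I(u_J)\le2\rho_I(x)$. Since $\beta_I=L\sigma_I^2$, it follows that
\begin{equation}
\label{mar}
\sum_{I\ \mathrm{retained}}\frac{\beta_I}{\rho_I^2(x)}\le4L\,\mathcal M(u_J)\le32L\qquad\mbox{for all }x .
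\end{equation}
Only the retained arcs and their points are used below.

\medskip
\noindent{\em Step 2: A rational notch filter.} In each arc $I$, mark one point and give it the width $s_j:=\beta_I$. Give the other points of $I$ the width $s_j:=\sigma_I$. Thus $\sum_{x_j\in I}s_j\le2\beta_I$. With $r_j:=1-s_j\ge1/2$, put
$$
b_j(z):=\frac{\bar z_jz-r_j}{1-r_j\bar z_jz},\qquad Q_j(z):=\frac{1-b_j(z)}2=\frac{1+r_j}2\cdot\frac{1-\bar z_jz}{1-r_j\bar z_jz},
$$
and
$$
R_I:=\prod_{x_j\in I}Q_j,\qquad R:=\prod_IR_I,\qquad\mathcal B:=\prod_jb_j .
$$
The function $R$ vanishes at the retained points, has simple poles at the points $z_j/r_j$, and is bounded at infinity. On the circle $|b_j|=1$, so $|Q_j|\le1$. Moreover $Q_j(0)=1-s_j/2\ge e^{-s_j}$. Hence
\begin{equation}
\label{rzero}
\|R\|_\infty\le1,\qquad R(0)\ge e^{-2/\lambda}.
\end{equation}

Write $D_j:=\dist(x,x_j)$. The identity $|1-r_j\bar z_jz|^2=s_j^2+r_j|1-\bar z_jz|^2$, valid on the circle, gives
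$$
|Q_j|\le\frac{CD_j}{s_j},\qquad|1-Q_j|\le\frac{Cs_j}{s_j+D_j},\qquad|b_j'|=2|Q_j'|\le\frac{Cs_j}{(s_j+D_j)^2}.
$$
For $x_j\in I$ we have $D_j\le\rho_I$ and $s_j+D_j\ge\rho_I/2$. Summing over the points of $I$ yields
\begin{equation}
\label{clu}
|1-R_I|\le\frac{C\beta_I}{\rho_I},\qquad|R_I'|\le\sum_{x_j\in I}|b_j'|\le\frac{C\beta_I}{\rho_I^2}.
\end{equation}
Close to the cluster, the marked factor $Q_\ast$ gives a better bound on the derivative:
\begin{equation}
\label{near}
|R_I'|\le|Q_\ast'|+|Q_\ast|\sum_{x_j\in I}|Q_j'|\le\frac C{\rho_I}+C\,\frac{\rho_I}{\beta_I}\cdot\frac{\beta_I}{\rho_I^2}\le\frac C{\rho_I}.
\end{equation}
Finally, \eqref{mar} and \eqref{clu} imply
\begin{equation}
\label{delay}
\max_x|\mathcal B'|\le CL .
\end{equation}

\medskip
\noindent{\em Step 3: The seminorm of $R$.} Fix $I$ and put $\ell(u):=\min\{1,\beta_I/u\}$. By \eqref{clu}, \eqref{near} and $|R_I|\le1$, at distance $u$ from $x_I$ we have $|1-R_I|\le C\ell(u)$ and $|R_I'|\le C\ell(u)/u$. To estimate $\partial_wR_I$, use the first bound where $\dist(x,x_I)\le2w$, and integrate the second from $x$ to $x+w$ elsewhere. This gives
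$$
\int_0^1|\partial_wR_I|\,dx\le C\int_0^{3w}\ell(u)\,du+Cw\int_w^\infty\frac{\ell(u)}u\,du .
$$
Exchanging the order of integration, we find
$$
\int_0^\infty\int_0^1|\partial_wR_I|\,dx\,\frac{dw}{w^{3/2}}\le C\int_0^\infty\frac{\ell(u)}{\sqrt u}\,du\le C\sqrt{\beta_I}=\frac{Cm_I}{\sqrt L}.
$$
All the $R_I$ are bounded by one, so $|\partial_wR|^2\le2|\partial_wR|\le2\sum_I|\partial_wR_I|$. By \eqref{sob},
\begin{equation}
\label{rsem}
[R]^2\le\frac{CN}{\sqrt L}=C\lambda^{-1/2}.
\end{equation}

\medskip
\noindent{\em Step 4: Polynomials that cancel the poles.} Let $H^2$ be the Hardy space of the disc, and let $\mathcal K$ be the orthogonal complement of $\mathcal BH^2$ in it. The space $\mathcal K$ has dimension at most $N$ and is invariant under the backward shift $f\mapsto(f-f(0))/z$.

By \eqref{delay} and Jackson's theorem, there is an integer $k_0$ with $L\le k_0\le CL$ and a trigonometric polynomial $W$ of degree at most $k_0$ with $|\overline{\mathcal B}-W|\le1/2$ on the circle. Let $f\in\mathcal K$, $g\in H^2$ and $k\ge k_0$. Since $z^kWg\in H^2$,
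$$
|\langle f,z^kg\rangle|=|\langle f,\mathcal Bz^k(\overline{\mathcal B}-W)g\rangle|\le\tfrac12\|f\|_2\|g\|_2 .
$$
Hence $\sum_{l\ge k}|f_l|^2\le\frac14\|f\|_2^2$, and so $\|f\|_2^2\le\frac43\sum_{l<k}|f_l|^2$.

Let $\epsilon_k$ be the maximum of $|f_k|^2$ over the unit ball of $\mathcal K$. These numbers are the diagonal entries of the orthogonal projector onto $\mathcal K$, so they sum to $\dim\mathcal K$. They are nonincreasing, because the backward shift is a contraction of $\mathcal K$. Thus $\epsilon_k\le N/k$, and
$$
|f_k|^2\le\frac{2N}k\sum_{l<k}|f_l|^2,\qquad f\in\mathcal K,\quad k\ge k_0 .
$$
By the Riesz representation theorem, there is a polynomial $v$ of degree less than $k$ with $\|v\|_2^2\le2N/k$ and $f_k=\langle f,v\rangle$ for all $f\in\mathcal K$. In other words, $z^k-v\in\mathcal BH^2$.

For $k\ge k_0$, let $U^{[k]}$ be the monic polynomial of degree $k$ of least norm in $\mathcal BH^2$. We have just shown that it exists and that
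\begin{equation}
\label{monic}
\|U^{[k]}\|_2^2-1=\|U^{[k]}-z^k\|_2^2\le\frac{2N}k\le\frac2\lambda .
\end{equation}
It vanishes at the zeros $r_jz_j$ of $\mathcal B$. The reversed polynomial $Y^{[k]}(z):=z^k\,\overline{U^{[k]}(1/\bar z)}$ therefore vanishes at the poles of $R$. It also satisfies $Y^{[k]}(0)=1$, $|Y^{[k]}|=|U^{[k]}|$ on the circle, and
\begin{equation}
\label{ysem}
\big[Y^{[k]}\big]^2\le\sqrt k\,\frac{2N}k\le\frac{2N}{\sqrt L}=2\lambda^{-1/2}.
\end{equation}

\medskip
\noindent{\em Step 5: Averaging.} To control the modulus we average over $k$, in the spirit of the Christoffel function construction of \cite{OST}. Put
$$
Y:=\frac1{(\lambda-1)k_0}\sum_{k=k_0}^{\lambda k_0-1}Y^{[k]} .
$$
By minimality, $U^{[k]}$ is orthogonal to every polynomial of lower degree in $\mathcal BH^2$. The $U^{[k]}$ are thus mutually orthogonal. On polynomials of degree less than $\lambda k_0$, evaluation at a point of the circle has squared norm $\lambda k_0$. Bessel's inequality gives
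$$
\sum_{k=k_0}^{\lambda k_0-1}\frac{|U^{[k]}(z)|^2}{\|U^{[k]}\|_2^2}\le\lambda k_0,\qquad|z|=1 .
$$
Together with \eqref{monic} and the Cauchy--Schwarz inequality, this yields
$$
\|Y\|_\infty^2\le\frac\lambda{\lambda-1}\Big(1+\frac2\lambda\Big)\le e^{4/\lambda}.
$$
Also $Y(0)=1$, and $[Y]\le\sqrt2\,\lambda^{-1/4}$ by \eqref{ysem}.

Since $Y$ vanishes at the poles of $R$, the function $A:=RY/R(0)$ is a polynomial of degree less than $\lambda k_0\le C\lambda^2N^2$. It vanishes at the retained points, and $A(0)=1$. Its two norm bounds follow from \eqref{rzero}, \eqref{rsem} and \eqref{lei}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma \ref{lem1}]
For $l=1,2,\dots$, apply Lemma \ref{lem2} with $\lambda_l:=\lceil2^{l/2}\rceil$ to the points not yet annihilated, and stop when none is left. At most $2^{1-l}N$ points remain at stage $l$. The product $A$ of the resulting polynomials vanishes on $\Lambda$ and has $A(0)=1$. Moreover,
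$$
\deg A\le CN^2\sum_{l\ge1}\lambda_l^24^{-l}\le CN^2,\qquad\|A\|_\infty\le E:=\exp\Big(4\sum_{l\ge1}\lambda_l^{-1}\Big)<\infty .
$$
Repeated use of \eqref{lei} gives $[A]\le CE\sum_l\lambda_l^{-1/4}\le C$. If $\Lambda$ is closed under conjugation, the real polynomial $\frac12\big(A(z)+\overline{A(\bar z)}\big)$ has the same properties.
\end{IEEEproof}

\section{List of Acronyms}
\label{appb}

\begin{center}
\begin{tabular}{l|l}
\hline\hline
CT & Continuous time\\
DT & Discrete time\\
IE & Interval exciting, interval excitation\\
KP & Key problem\\
LRE & Linear regression equation\\
PE & Persistently exciting, persistent excitation\\
\hline\hline
\end{tabular}
\end{center}

\end{document}
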